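\documentclass[a4paper,11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Pclass}{\mathrm{P}}
\newcommand{\polyL}{\mathrm{polyL}}
\newcommand{\ev}[1]{\langle #1\rangle}

\title{Planar Flow with Vertex Capacities and Many Terminals\\is P-Hard under Quasi-Polynomial Reductions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study the problem of deciding whether given supplies and demands can be routed in a directed planar graph with capacities on its arcs and vertices. The number of terminals is unrestricted, and all numbers are written in binary. We prove that this problem is hard for P under reductions that use $O(\log^2 n)$ space and have output length $n^{O(\log n)}$. It is therefore not in NC, unless all of P can be decided in polylogarithmic space. Under logspace reductions we prove that it is hard for the comparator circuit class CC.

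Without vertex capacities the same problem is known to be in NC. For one source and one sink, Kaplan and Nussbaum showed how to remove vertex capacities while keeping the graph planar. Our result implies that for prescribed supplies and demands no NC reduction can do so, again unless P is contained in polylogarithmic space.
\end{abstract}

\section{Introduction}

Network flow is a standard example of a problem for which planarity helps in parallel computation. In general graphs with capacities written in binary, maximum flow is P-complete. Goldschlager, Shaw and Staples~\cite{GSS82} proved this for the parity of the flow value, and Lengauer and Wagner~\cite{LW90} for its comparison with a threshold. In planar graphs, Miller and Naor~\cite{MN95} showed that a flow meeting prescribed supplies and demands, at any number of terminals, can be found by a shortest path computation in the dual graph. This puts the planar problem in NC.

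Suppose now that the vertices have capacities too. In a general graph this changes nothing, because a vertex can be split into two vertices joined by an arc~\cite{FF62}. Splitting may destroy planarity, and Khuller and Naor~\cite{KN94} initiated the study of planar flow with vertex capacities as a separate problem. Kaplan and Nussbaum~\cite{KN09} settled the case of one source and one sink. They reduce it to planar flow with arc capacities only, by a local replacement of each vertex and two shortest path computations.

Their argument relies on the fact that, in an acyclic planar flow with two terminals, the arcs that bring flow into a vertex are consecutive around it. This fails when there are more terminals. Wang~\cite{W19} and Enoch, Fox, Mesica and Mozes~\cite{EFMM21} extended the approach to $k$ terminals and integer capacities, with an overhead polynomial in $k$. The algorithm of Borradaile et al.~\cite{BKMNW17} allows any number of terminals, but no vertex capacities. For polynomially bounded integer capacities one can ignore planarity, since in every graph the problem can then be solved in almost linear time~\cite{CKLPPS22}, and is in randomized NC~\cite{KUW86}. For binary capacities and many terminals we know of no earlier NC algorithm or hardness result for planar graphs with vertex capacities.

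In this paper we show that this problem can simulate arbitrary sequential computation. Given a Boolean circuit of size $s$ and its input, we construct a planar network with vertex capacities that has a feasible flow exactly when the circuit accepts. The network has size $s^{O(\log s)}$, and the construction uses $O(\log^2 s)$ space. Thus, unless every problem in P can be solved in polylogarithmic space, the theorem of Miller and Naor does not extend to vertex capacities, and the reduction of \cite{KN09} has no NC counterpart for prescribed supplies and demands. We do not prove P-completeness under logspace reductions. Under those reductions we prove hardness for the class CC of Mayr and Subramanian~\cite{MS92}, which contains stable marriage and lexicographically first maximal matching.

The usual way to prove such a result is to replace crossings by a gadget. Minimum cuts simulate monotone circuits, however, and planar monotone circuits have no crossover~\cite{M81} and can be evaluated in NC~\cite{Y91}. A similar obstruction is known for matching~\cite{GKMST16}. We observe that a vertex capacity gives part of a crossover: two wires can cross if we know in advance that the bit on one is at most the bit on the other. We represent a bit $x$ by a long alternating row of wires $x,\bar x,x,\bar x,\dots$. Our main construction uses the partial crossovers to apply to such rows any gate that does not increase Hamming distances, and loses only a constant number of wires. Exchanging two bits is such a gate, but copying a bit is not. We therefore also show how to compute without copying, by keeping the state of the computation in an error correcting code of very large distance. This last step is the only one that is not polynomial.

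Several ingredients come from earlier work. Exponentially decreasing capacities were used to simulate circuits in \cite{GSS82}. Gates that do not increase distances were studied by Mayr and Subramanian~\cite{MS92} and by Feder~\cite{F95}; ours need to be defined only on some of the inputs. Our code is the multilinear extension, as in \cite{BFL91}, and Spielman~\cite{S96} computed on data encoded by polynomials in order to tolerate faults. We also use a set of wires that is consumed and then regenerated, in the spirit of the catalytic circuits of Robere and Zuiddam~\cite{RZ21}.

Section~\ref{sec:pre} contains definitions. Section~\ref{sec:cross} presents the partial crossover and the diagrams that we build from it. In Sections~\ref{sec:chan} and~\ref{sec:gates} we construct diagrams for gates, and in Section~\ref{sec:flow} we turn them into a planar network. Section~\ref{sec:fan} shows how to avoid copying, and Section~\ref{sec:red} derives the hardness results.

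\section{Preliminaries} \label{sec:pre}

A \emph{network} is a directed graph in which every arc $e$ has an integer capacity $c(e)\ge 0$, and every vertex $v$ has a capacity $c(v)$ and an integer \emph{supply} $b(v)$. A vertex capacity is a nonnegative integer or $\infty$, and a negative supply is a demand. We require that the supplies sum to $0$, and that $b(v)=0$ whenever $c(v)$ is finite. Let $in(v)$ and $out(v)$ be the sets of arcs that enter and leave $v$. The network is \emph{feasible} if there is a function $f$ on the arcs such that, for all arcs $e$ and vertices $v$,
\[
0\le f(e)\le c(e),\qquad
\sum_{e\in in(v)}f(e)\le c(v),\qquad
\sum_{e\in out(v)}f(e)-\sum_{e\in in(v)}f(e)=b(v).
\]
The \emph{planar feasibility problem} is to decide whether a planar network, given with an embedding and with its numbers in binary, is feasible. It is a special case of maximum flow with many sources and sinks. Indeed, attach to every vertex $v$ with $b(v)\neq0$ its own source or sink, by an arc of capacity $|b(v)|$, and ask whether the maximum flow equals the total positive supply. In particular the problem is in P.

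For a set $X$ of vertices, let the \emph{slack} of $X$ be the total capacity of the arcs that leave $X$, minus $\sum_{v\in X}b(v)$.

\begin{theorem}\cite{G57} \label{thm:gale}
A network without finite vertex capacities is feasible if and only if every set of vertices has nonnegative slack.
\end{theorem}

To apply this theorem we split every vertex $z$ of finite capacity into $z'$, which receives the incoming arcs, and $z''$, which receives the outgoing arcs, and we add an arc $(z',z'')$ of capacity $c(z)$. We do this only in the analysis.

We write $\polyL$ for the class of problems that can be decided in space $\log^{O(1)}n$. It contains NC, and it is believed not to contain P. Evaluating a circuit of NAND gates, listed in topological order, is P-complete under logspace reductions. See \cite{GHR95} for background. The class CC consists of the problems that reduce in logarithmic space to evaluating a circuit of \emph{comparators} $(x,y)\mapsto(x\wedge y,x\vee y)$, in which every wire is used at most once~\cite{MS92}. As usual, the space of a reduction does not include its output.

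\section{Crossing at a vertex} \label{sec:cross}

Let $M$ be a positive integer, and let $p,r,p',r'$ be four vertices that surround a new vertex $z$ in this cyclic order. We add the arcs $(p,z)$, $(p',z)$, $(z,r)$ and $(z,r')$, and give capacity $2M$ to them and to $z$. We add $M$ to the supplies of $p$ and $p'$, and subtract $M$ from the supplies of $r$ and $r'$. We call this a \emph{junction}, with \emph{upper} vertices $p,p'$ and \emph{lower} vertices $r,r'$. Junctions are our only use of vertex capacities.

Consider the contribution of a junction to the slack of a set $X$, when $z'$ and $z''$ are placed so as to minimize it. Identify a vertex with the bit that says whether it is in $X$. If $p=p'=0$ then no arc has to leave $X$, and the contribution is $M(r+r')$. If $r=r'=1$ then again no arc has to leave $X$, and the contribution is $M(2-p-p')$. Otherwise some path through $z$ leaves $X$. We cannot do better than to cut $(z',z'')$, and the contribution is $M(2-p-p'+r+r')$. This proves the following lemma.

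\begin{lemma} \label{lem:junction}
A junction contributes $0$ to the slack if $p=p'\ge r=r'$, and at least $M$ otherwise.
\end{lemma}

\subsection{Diagrams}

A \emph{diagram} is a sequence of \emph{rows}. Each row is a list of \emph{strands}, and each strand belongs to a Boolean \emph{variable}. The first row has one strand for each \emph{input variable}. Every other row is obtained from the previous one by one of four steps.
\begin{description}
\item[Start.] Define a new variable as the AND or the OR of two earlier variables, its \emph{arguments}, and insert a strand of the new variable anywhere in the row.
\item[Fork.] Replace a strand by two adjacent strands of the same variable.
\item[End.] Delete a strand.
\item[Cross.] Exchange two adjacent strands, and designate one as \emph{upper} and the other as \emph{lower}.
\end{description}
Two variables \emph{meet} if they have adjacent strands in some row. We require that every variable meet both of its arguments. The meeting may take place long after the variable was started, and even after it was used as an argument itself. This freedom is what makes Lemmas~\ref{lem:split} and~\ref{lem:merge} work.

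Values for the input variables determine the values of all variables. The diagram is \emph{valid} for these values if in every cross step the value of the lower strand is at most that of the upper strand.

We need diagrams that are valid for several inputs. Let $\Omega$ be a finite set of \emph{states}. An \emph{event} is a subset of $\Omega$, and its value in a state $\omega$ is $1$ if it contains $\omega$ and $0$ otherwise. A \emph{word} is a list of events. If we assign events to the input variables, then every variable gets an event, with AND acting as intersection and OR as union. For words $u$ and $u'$ we write $u\Rightarrow u'$ if some diagram has first row $u$ and last row $u'$, and in each of its cross steps the lower event is contained in the upper one. Such a diagram is valid in every state. These diagrams can be composed, applied to a part of a longer word, and reflected.

We can always start the union or the intersection of two adjacent strands between them. The result is comparable with both, so
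\[
Z,\,E\ \Rightarrow\ E\cup Z,\,Z \qquad\text{and}\qquad Z,\,E\ \Rightarrow\ E\cap Z,\,Z .
\]
We say that $Z$ \emph{passes over} $E$, by union or by intersection. The strand $Z$ keeps its variable. By repeating this, $Z$ can pass over a whole word, to the right or to the left.

\section{Splitting and merging channels} \label{sec:chan}

For events $S$ and $T$ let $[S,T]^N$ be the word $S,T,S,T,\dots,S,T$ with $2N$ events. If $S$ and $T$ are disjoint we call it a \emph{channel} of \emph{width} $N$. If $T$ is the complement $\bar S$ of $S$, we call it a \emph{bundle} of $S$. By ending strands we can reduce the width of a channel. We can also \emph{reverse} it, since $[S,T]^N\Rightarrow[T,S]^{N-1}$.

It is helpful to think of $[S,T]^N$ as distinguishing every state of $S$ from every state of $T$, $N$ times over. The next two lemmas regroup these pairs of states without losing any width. In this section $A$, $B$, $C$ and $D$ are pairwise disjoint events, and we abbreviate $A\cup B$ to $AB$.

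\begin{lemma} \label{lem:split}
$AC,\ B,\ [A,BC]^N,\ AB\ \Rightarrow\ [A,C]^N,\ [A,B]^N$.
\end{lemma}
\begin{proof}
We leave the two outermost strands aside and perform $N$ rounds. After $i$ rounds the word between these strands is
\[
[AB,C]^i,\ [AC,BC]^i,\ B,\ [A,BC]^{N-i}.
\]
The next round changes the middle of this word as follows:
\begin{align*}
&[AC,BC]^i,\ B,\ A,\ BC\\
\to\ &[AC,BC]^i,\ AB,\ A,\ AB,\ BC &&\text{replace $B$ by $B\cup A$, fork it, cross $A$}\\
\to\ &AB,\ [A,B]^i,\ A,\ AB,\ BC &&\text{$AB$ passes left by intersection}\\
\to\ &AB,\ [A,B]^i,\ A,\ BC,\ B &&\text{$BC$ passes left by intersection}\\
\to\ &AB,\ [A,B]^i,\ A,\ C,\ BC,\ B &&\text{start $C$}\\
\to\ &AB,\ C,\ [AC,BC]^{i+1},\ B &&\text{$C$ passes left by union.}
\end{align*}
The new variable $C$ is the AND of the adjacent $BC$ and of the input $AC$ at the far left. It has not yet met this second argument.

After the last round the whole word is $AC,[AB,C]^N,[AC,BC]^N,B,AB$. We move its first strand to the right through $[AB,C]^N$. It passes over every $AB$ by intersection, which leaves $A$, and it crosses every $C$, which it contains. Thus every variable $C$ meets its second argument, and $[AB,C]^N$ becomes $[A,C]^N$. We end the moving strand and the single strand $B$. Finally, the last strand $AB$ passes left over $[AC,BC]^N$ by intersection, which leaves $[A,B]^N$, and ends.
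\end{proof}

\begin{lemma} \label{lem:merge}
$[A,C]^N,\ [A,B]^N,\ AB\ \Rightarrow\ [A,BC]^N$.
\end{lemma}
\begin{proof}
Again there are $N$ rounds. When $i$ rounds remain, the word is
\[
[A,C]^i,\ [A,B]^i,\ AB,\ [A,BC]^{N-i}.
\]
The next round uses the last two strands of $[A,C]^i$:
\begin{align*}
&A,\ C,\ [A,B]^i,\ AB\\
\to\ &A,\ [AC,BC]^{i-1},\ AC,\ BC,\ AB &&\text{$C$ passes right by union, and ends}\\
\to\ &A,\ [AC,BC]^{i-1},\ AC,\ B,\ BC &&\text{$BC$ passes right by intersection}\\
\to\ &AB,\ [AC,BC]^{i-1},\ AC,\ B,\ BC &&\text{start $AB$ next to $A$, end $A$}\\
\to\ &[A,B]^{i-1},\ A,\ AB,\ B,\ BC &&\text{$AB$ passes right by intersection}\\
\to\ &[A,B]^{i-1},\ AB,\ A,\ BC &&\text{end $B$, cross $A$ and $AB$.}
\end{align*}
The new variable $AB$ is the OR of the $A$ that it replaces and of the $B$ that was created one line earlier. It meets this $B$ at the end of its pass. After the last round we end the remaining strand $AB$.
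\end{proof}

Two channels on four disjoint events are easy to exchange. A strand $CD$ passes over $[A,B]^N$ by union and ends. Every resulting event contains both $C$ and $D$, so these strands can cross all of $[C,D]^N$. A strand $AB$ then passes over them by intersection and ends. This gives the next lemma.

\begin{lemma} \label{lem:exchange}
$CD,\ [A,B]^N,\ [C,D]^N,\ AB\ \Rightarrow\ [C,D]^N,\ [A,B]^N$.
\end{lemma}

Each of these three lemmas consumes at most three single strands, which we call \emph{auxiliary}. The last lemma of this section brings such strands to where they are needed.

\begin{lemma} \label{lem:move}
Let $F$ be any event, and let $S$ and $T$ be disjoint events. Then
\begin{align}
F,\ [S,\bar S]^N\ &\Rightarrow\ [S,\bar S]^{N-1},\ F, \label{eq:bundle}\\
S\cup T,\ F\setminus(S\cup T),\ F\cap T,\ F\cap S,\ [S,T]^N\ &\Rightarrow\ [S,T]^{N-1},\ F. \label{eq:channel}
\end{align}
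\end{lemma}
\begin{proof}
We have
\begin{align*}
F,\ S,\ \bar S\ &\Rightarrow\ F,\ S,\ F\cup S,\ \bar S\ \Rightarrow\ S,\ F\cap S,\ F\cup S,\ \bar S\\
&\Rightarrow\ S,\ F\cap S,\ F\cap\bar S,\ \bar S\ \Rightarrow\ S,\ F,\ \bar S .
\end{align*}
We repeat this, with the roles of $S$ and $\bar S$ alternating, until only one strand follows $F$. Ending the two neighbors of $F$ gives \eqref{eq:bundle}.

For \eqref{eq:channel}, let the strands of the channel, except the last, pass left over $F\cap S$ one by one, each $S$ by intersection and each $T$ by union. After every $S$ the event is again $F\cap S$. We then end its two neighbors, so that $F\cap S$ lies to the right of $[S,T]^{N-1}$. Next, all strands of the channel pass left over $F\cap T$, each $S$ by union and each $T$ by intersection, which brings $F\cap T$ to the right of the channel. Then $F\setminus(S\cup T)$ passes over the channel by union. The strand $S\cup T$ follows it by intersection, which restores the channel, and ends. The three parts of $F$ are now adjacent, and we replace them by their union.
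\end{proof}

\section{Nonexpanding gates} \label{sec:gates}

A \emph{gate} is a map $\gamma:\Omega\to\{0,1\}^{k'}$, where $\Omega\subseteq\{0,1\}^k$ is its set of \emph{legal} inputs. We assume that no input bit and no output bit is constant on $\Omega$. The gate is \emph{nonexpanding} if, for all $\omega,\omega'\in\Omega$, the Hamming distance between $\gamma(\omega)$ and $\gamma(\omega')$ is at most that between $\omega$ and $\omega'$. We take $\Omega$ as the set of states. Let $E_i$ be the event that input bit $i$ is $1$, and let $F_j$ be the event that output bit $j$ is $1$.

\begin{lemma} \label{lem:gate}
For every fixed nonexpanding gate there is a constant $c$ such that, for all $N>c$,
\[
[E_1,\bar E_1]^N,\dots,[E_k,\bar E_k]^N\ \Rightarrow\ [F_1,\bar F_1]^{N-c},\dots,[F_{k'},\bar F_{k'}]^{N-c}.
\]
The diagram has $O(N^2)$ steps. It can be written, with the events of its variables, in $O(\log N)$ space.
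\end{lemma}
\begin{proof}
Assume first that auxiliary strands are available wherever we need them. Before each application of a lemma we reduce all channels to a common width.

Call a channel \emph{elementary} if both of its events are single states. By Lemma~\ref{lem:split} and reversals, we split the bundle of $E_i$ into elementary channels, one for each pair of states that $E_i$ separates. After we do this for all $i$, the number of channels of a pair $\{\omega,\omega'\}$ is the Hamming distance between $\omega$ and $\omega'$.

We can put the elementary channels in any order. Two adjacent channels of disjoint pairs are exchanged by Lemma~\ref{lem:exchange}. If the pairs share one state, then after reversals the channels have the form $[A,C],[A,B]$. We merge them by Lemma~\ref{lem:merge}, and split the result by Lemma~\ref{lem:split} with the roles of $B$ and $C$ exchanged. Two channels of the same pair need not be exchanged.

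The bundle of $F_j$ can be assembled from one elementary channel for each pair that $F_j$ separates. Using Lemma~\ref{lem:merge} and reversals, we first form $[\{\omega\},\bar F_j]$ for each $\omega\in F_j$, and then merge these channels. Since the gate is nonexpanding, we have enough channels of every pair to do this for all $j$. We end the surplus channels, order the others, and merge them.

The sequence of operations above does not depend on $N$, so it needs a constant number of auxiliary strands. To put a strand immediately after the $j$th channel of the current word, we recursively put four strands immediately before that channel and apply \eqref{eq:channel}. Whenever several strands are needed we deliver the rightmost one first, so a delivered strand is never in the way of a later one. Every operation ends its auxiliary strands. It therefore suffices to have, to the left of the input bundles, a suitable word $u$ that does not depend on $N$. Its strands are consumed from right to left.

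We produce $u$ at the very beginning, from left to right. Every subset of $\Omega$ is given by a formula of unions and intersections in the events $E_i$ and $\bar E_i$. To obtain $E_i$ or $\bar E_i$, we detach the first two strands of the $i$th bundle and end one of them. We move the other left through the preceding bundles by the reflection of \eqref{eq:bundle}. It arrives at the right end of the part of $u$ built so far, so we can evaluate the formulas there as on a stack.

Altogether we apply the lemmas of Section~\ref{sec:chan} a constant number of times, and the widths decrease by a constant. Each of these diagrams has $O(N^2)$ steps and is described by at most two nested loops.
\end{proof}

We use five gates. The \emph{discard} gate has one input and no output. The \emph{swap} $(x,y)\mapsto(y,x)$ and the comparator are defined on all of $\{0,1\}^2$. The \emph{decoder} is defined on the triples of even parity by
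\[
101\mapsto1001,\qquad 110\mapsto0101,\qquad 011\mapsto0011,\qquad 000\mapsto0000,
\]
and the \emph{encoder} is its inverse. All five are nonexpanding. For the last two, note that any two of the listed inputs are at distance $2$, and so are any two of the outputs. If $A$, $B$ and $C$ are disjoint events, then the decoder maps the values of $AB,BC,AC$ to the values of $A,B,C,ABC$.

A \emph{nonexpanding circuit} is a circuit of these five gates, listed in topological order, together with a bit for each of its input wires. One wire is the output, and every other wire enters exactly one gate. We require that every gate receive a legal input. This is a promise, and our reductions never have to check it.

\section{Reduction from nonexpanding circuits to planar flow} \label{sec:flow}

Consider a nonexpanding circuit. We keep its current wires in a row, in order of creation, and before each gate we insert swaps that move its inputs to the right end in the required order. Let $m$ be the resulting number of gates. Let $c$ be a constant that satisfies Lemma~\ref{lem:gate} for all five gates, and let $N=(c+1)m+1$.

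We build one diagram for the whole circuit. An input wire with bit $x$ becomes $2N$ input variables with values $x,\bar x,\dots,x,\bar x$. For a discard gate we end the strands of its bundle. For every other gate we apply the diagram of Lemma~\ref{lem:gate}, after reducing all bundles to a common width. Just before this, if the gate has two inputs $x$ and $y$, we end the first strand and then the second strand of the bundle of $y$. In this way the last variable $\bar x$ of the first bundle meets both a variable with value $y$ and a variable with value $\bar y$.

Each gate reduces the width by at most $c+1$, so the output bundle is not empty. Since all gates receive legal inputs, the diagram is valid for the given input bits. We call the resulting values of the variables the \emph{true assignment}. Note that we can write the diagram down without knowing this assignment.

A \emph{cut polynomial} is a sum of an integer constant, integer multiples of variables, and terms $\lambda\,g(1-g')$, where $\lambda$ is a nonnegative integer and $g$ and $g'$ are variables that meet.

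\begin{lemma} \label{lem:poly}
We can compute in logarithmic space a cut polynomial $Q$ whose minimum over all Boolean assignments is attained at the true assignment. The minimum is $0$ if the circuit outputs $1$, and $-1$ otherwise.
\end{lemma}
\begin{proof}
For every variable $g$ define
\[
\varphi_g=\begin{cases}
g & \text{if $g$ is an input with value $0$,}\\
1-g & \text{if $g$ is an input with value $1$,}\\
2g(1-x)+2g(1-y)+(1-g) & \text{if $g$ is the AND of $x$ and $y$,}\\
2x(1-g)+2y(1-g)+g & \text{if $g$ is the OR of $x$ and $y$.}
\end{cases}
\]
This is a cut polynomial with values between $0$ and $4$. For any fixed values of the arguments, the wrong value of $g$ makes $\varphi_g$ larger by at least $1$ than the correct value does. Order the $n$ variables by the time they were started, with the inputs first. Give the $i$th variable $g$ the weight $w_g=\beta^{n+1-i}$, where the constant $\beta$ is a large power of $2$.

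The sum $\sum_g w_g\varphi_g$ is minimized by the true assignment, but we do not know its value there. We cancel this value gate by gate. For a gate $\gamma$, let $W_\gamma$ be the total weight of the variables started in its diagram. Let $e_\gamma(\omega)$ be the sum of $w_g\varphi_g$ over these variables when they are evaluated correctly on the legal input $\omega$. This is an even integer between $0$ and $W_\gamma$, and we can compute it from the events of the variables.

There is a cut polynomial $\psi_\gamma$, in the variables of the input bundles of $\gamma$, that equals $-e_\gamma(\omega)$ when these bundles carry $\omega$. For the decoder and the encoder, the four legal inputs are affinely independent, and the indicator of each is an affine function of the input bits whose coefficients are multiples of $1/2$. So an affine $\psi_\gamma$ will do. For a gate with two inputs, $-e_\gamma$ is an integer combination of $1$, $\bar x$, $y$ and $\bar xy$. If the coefficient of $\bar xy$ is positive, we write this product as $\bar x(1-\bar y)$. Otherwise we write it as $\bar x-\bar x(1-y)$. We arranged that the variables in these products meet. For a discard gate we take $\psi_\gamma=0$. In all cases $|\psi_\gamma|\le c'W_\gamma$ on every Boolean assignment, for an absolute constant $c'$.

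Let $\bar o$ be a variable of the output bundle that carries the complement of the output, and put
\[
Q=\sum_g w_g\varphi_g+\sum_\gamma\psi_\gamma-\bar o .
\]
At the true assignment the two sums cancel, and $Q$ has the claimed value.

Take any other assignment, and let $g$ be the first variable on which it differs from the true one. The terms $w_{g'}\varphi_{g'}$ of earlier variables do not change, and the term of $g$ grows by at least $w_g$. The variables of $\psi_\gamma$ precede all variables started in the diagram of $\gamma$. So if $\psi_\gamma$ changes, then all variables counted in $W_\gamma$ come after $g$. The total weight of the variables after $g$ is less than $w_g/(\beta-1)$. Hence $Q$ grows by at least
\[
w_g-\frac{(4+2c')\,w_g}{\beta-1}-1,
\]
which is positive if $\beta$ is large enough.

Every coefficient of $Q$ is a signed sum of polynomially many powers of $2$ with polynomially bounded exponents. Such sums can be computed in logarithmic space.
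\end{proof}

\begin{lemma} \label{lem:flow}
Given a nonexpanding circuit, we can construct in logarithmic space a planar network that is feasible if and only if the circuit outputs $1$.
\end{lemma}
\begin{proof}
We add two input variables $\top$ and $\bot$ to the diagram, with strands at the left end and at the right end of the rows, respectively. At the beginning, and after every start step, $\top$ crosses all original strands as the upper strand and returns. Then $\bot$ does the same as the lower strand. Call an assignment \emph{consistent} if in every cross step the lower value is at most the upper value. A consistent assignment satisfies $\bot\le g\le\top$ for every original variable $g$. So it is identically $0$, or identically $1$, or it has $\top=1$ and $\bot=0$. The true assignment with $\top=1$ and $\bot=0$ is consistent.

Let $Q_0$ and $Q_1$ be the values of $Q$ when all variables are $0$ and when all are $1$. Put
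\[
Q'=Q-Q_0\,(1-\top)-Q_1\,\bot .
\]
The cut polynomial $Q'$ vanishes at both constant assignments. The terms $\lambda\,g(1-g')$ vanish there too, so $Q'$ has constant term $0$ and its linear coefficients sum to $0$. By Lemma~\ref{lem:poly}, $Q'$ is nonnegative on all consistent assignments if and only if the circuit outputs $1$. Let $M$ be larger than the sum of the absolute values of the coefficients of $Q'$.

The network has a \emph{row vertex}, of infinite capacity, for every strand of every row. We draw the rows on parallel lines. We join each row vertex to its continuation in the next row, or to both continuations in a fork, by two opposite arcs of capacity $M$. The two strands of a cross step are the exception. For them we place a junction between the rows, whose upper vertices are the two vertices of the upper strand and whose lower vertices are those of the lower strand. For each term $\lambda\,g(1-g')$ of $Q'$ we choose a row in which $g$ and $g'$ are adjacent, and add there an arc of capacity $\lambda$ from the vertex of $g$ to the vertex of $g'$. For each linear term $\lambda g$ we subtract $\lambda$ from the supply of one vertex of $g$. Parallel arcs are merged by adding their capacities. This drawing is planar, and the supplies sum to $0$.

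Consider a set $X$ of row vertices, and place the halves of the split junction vertices so as to minimize the slack. By Lemma~\ref{lem:junction}, no junction makes a negative contribution. Suppose that $X$ separates the ends of a pair of opposite arcs of capacity $M$, or that some junction makes a positive contribution. Then the slack is positive, by the choice of $M$. Otherwise all vertices of each variable are on the same side, since they all descend from one strand. In this case $X$ defines a consistent assignment, and the slack is the value of $Q'$ at this assignment. Every consistent assignment arises in this way. The lemma now follows from Theorem~\ref{thm:gale}.
\end{proof}

\section{Eliminating fan-out} \label{sec:fan}

It remains to simulate an arbitrary circuit by a nonexpanding one. We cannot copy a wire, but we can begin with many copies of each input. A comparator followed by a discard gives an AND gate or an OR gate. Using only these gates would amount to unfolding the circuit into a formula, which may be exponentially large. The encoder and the decoder allow us to do much better when the inputs are redundant.

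Let $\Omega$ be a set of states, one of which is the actual state. A wire \emph{carries} an event if its bit is the value of the event in the actual state. A \emph{copy} of a partition of $\Omega$ consists of one wire for each of its classes. Wires that carry $\emptyset$ or $\Omega$ are constant, so we take them as new inputs and discard them freely.

\begin{lemma} \label{lem:cat}
Let $q\ge2$, and let $P_1,\dots,P_q$ and $P'_1,\dots,P'_q$ be partitions of $\Omega$. Suppose that every two distinct states are separated by at least $q-1$ of the partitions $P_t$. There is a number $R=O(q^2|\Omega|^3)$, depending only on $q$ and $|\Omega|$, with the following property. For every $W\ge R$ we can turn $W$ copies of each $P_t$ into $(q-1)\lfloor (W-R)/q\rfloor$ copies of each $P'_t$, with a number of gates polynomial in $W$, $q$ and $|\Omega|$. The gates do not depend on the actual state, and they all receive legal inputs.
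\end{lemma}
\begin{proof}
We describe a collection of wires by a formal sum of symbols $\ev{E}$, one for each wire that carries $E$, and we set $\ev{\emptyset}=\ev{\Omega}=0$. The \emph{effect} of a gate is the sum of its input wires minus the sum of its output wires. For disjoint events $A$ and $B$ put
\[
h(A,B)=\ev{A}+\ev{B}-\ev{AB}.
\]
This is the effect of an OR gate applied to $A$ and $B$. The effect of a decoder applied to $AB,BC,AC$ is
\[
\ev{AB}+\ev{BC}+\ev{AC}-\ev{A}-\ev{B}-\ev{C}-\ev{ABC}=h(AB,C)-h(A,C)-h(B,C),
\]
and the encoder has the opposite effect. We write $\equiv$ between two sums that differ by effects of decoders and encoders. Thus $h(AB,C)\equiv h(A,C)+h(B,C)$.

Let $K=\{a_1,\dots,a_k\}$ be a nonempty event, and identify a state with the event that contains only this state. By telescoping, and then expanding the first argument of $h$ one state at a time, we get
\[
\sum_{a\in K}\ev{a}-\ev{K}=\sum_{j=2}^k h(\{a_1,\dots,a_{j-1}\},a_j)\equiv\sum_{i<j}h(a_i,a_j).
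\]
Take this relation for $K=\Omega$, and subtract from it the relations for all classes of a partition $P$. This gives
\begin{equation} \label{eq:part}
\sum_{K\in P}\ev{K}\equiv\sum_{\{a,a'\}\text{ separated by }P}h(a,a'),
\end{equation}
and it uses $O(|\Omega|^2)$ decoders and encoders.

Let $u$ be the sum of $q$ copies of each $P_t$, and let $u'$ be the sum of $q-1$ copies of each $P'_t$. When we apply \eqref{eq:part} to $u-u'$, the coefficient of every $h(a,a')$ is at least $q(q-1)-(q-1)q=0$. Hence there is a list of $O(q^2|\Omega|^2)$ decoders, encoders and OR gates whose total effect is $u-u'$. Let $\kappa$ be the sum of all their inputs and $\kappa'$ the sum of all their outputs. Then
\[
u+\kappa'=u'+\kappa .
\]

Suppose that we have wires for $\kappa$. We apply all gates of the list to them, side by side, and obtain wires for $\kappa'$. Together with fresh wires for $u$, these form exactly the collection $u'+\kappa$. We set $u'$ aside as output, and repeat with the new wires for $\kappa$. Each round consumes $q$ copies of each $P_t$ and produces $q-1$ copies of each $P'_t$.

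We have to create $\kappa$ only once. No two states lie together in a class of $P_1$ and also in a class of $P_2$, so every single state is the intersection of two such classes. Each event of $\kappa$ is a union of at most $|\Omega|$ states. So AND gates and OR gates produce $\kappa$ from at most $R=O(q^2|\Omega|^3)$ copies of $P_1$ and $P_2$. The remaining copies suffice for $\lfloor(W-R)/q\rfloor$ rounds. At the end we discard all unused wires.
\end{proof}

The circuit in this proof is explicit. Each of its events is an initial segment of a class or of $\Omega$, together with at most two further states. We can compare two such events by running through $\Omega$, and we match equal events on the two sides of $u+\kappa'=u'+\kappa$ in order of appearance. So, given the partitions, the circuit can be written in space $O(\log(Wq|\Omega|))$.

\begin{lemma} \label{lem:sim}
Given a circuit of NAND gates with $s\ge2$ nodes, together with its input, we can construct in $O(\log^2 s)$ space a nonexpanding circuit of size $s^{O(\log s)}$ that has the same output.
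\end{lemma}
\begin{proof}
Let $\ell=\lceil\log_2 s\rceil$, and name the nodes, both inputs and gates, by distinct points of $\{0,1\}^\ell$. Let $q$ be a prime between $2s\ell$ and $4s\ell$, and let $\mathbb F$ be the field with $q$ elements. For $k\in\{0,1\}^\ell$ let $L_k$ be the multilinear polynomial over $\mathbb F$ that is $1$ at $k$ and $0$ on the rest of $\{0,1\}^\ell$. We evaluate the gates in order. Let $X$ be the sum of $L_k$ over the nodes $k$ that have been evaluated and have value $1$. Initially only the input nodes have been evaluated.

We maintain a triple $\Phi=(X,Y,Z)$ of multilinear polynomials, with $X=Y=Z$ between gates. A gate $k$ with arguments $i$ and $j$ takes $\ell$ \emph{stages}. In stage $d$ we substitute the bit $i_d$ for the $d$th variable of $Y$, and the bit $j_d$ for the $d$th variable of $Z$. After the last substitution $Y$ and $Z$ are constants, equal to the values of the nodes $i$ and $j$. As part of stage $\ell$ we then replace all three polynomials by $X+(1-YZ)L_k$. In total there are at most $s\ell\le q/2$ stages.

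Consider a stage $d$ and a line in $\mathbb F^\ell$ parallel to the $d$th axis. Before the stage, the restriction of $\Phi$ to this line is an affine map from $\mathbb F$ to $\mathbb F^3$. Let $\Omega$ be the set of all $q^6$ affine maps, and regard this restriction as the actual state. For $t\in\mathbb F$ let $P_t$ be the partition of $\Omega$ by the value at $t$. Two distinct affine maps agree in at most one point, so at least $q-1$ of these partitions separate them.

The rule of the stage expresses the new value of $\Phi$ at the point $t$ of the line through the old values at the points $t$, $i_d$ and $j_d$ of the same line. This expression makes sense for every map in $\Omega$. Let $P'_t$ be the partition of $\Omega$ by its value.

We represent $\Phi$ by $W$ wires for every $r\in\mathbb F^\ell$ and every $\alpha\in\mathbb F^3$, each of which says whether $\Phi(r)=\alpha$. The lines parallel to the $d$th axis partition $\mathbb F^\ell$, so we can perform the stage by applying Lemma~\ref{lem:cat} to each line separately. The wires of a value $\alpha$ that cannot occur are constant. The stage replaces $W$ by
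\[
(q-1)\lfloor(W-R)/q\rfloor\ \ge\ W-W/q-(R+q).
\]
We begin with $W_0=(q+2)(R+q)$. Since $W$ never increases and there are at most $q/2$ stages, we always have $W\ge W_0/2-(q/2)(R+q)=R+q$. So Lemma~\ref{lem:cat} applies in every stage. The input bits of the new circuit describe the initial $\Phi$, and we compute them directly from the given input. Its output is a wire that says whether the final $\Phi$ has the value $(1,1,1)$ at the output node. We discard all other wires.

There are at most $q^\ell$ pairs of a stage and a line, and each uses $q^{O(1)}$ gates. So the size is $q^{\ell+O(1)}=s^{O(\log s)}$. To write the circuit we store a constant number of points of $\mathbb F^\ell$ and of counters with $O(\ell\log q)$ bits, which takes $O(\log^2 s)$ space.
\end{proof}

\section{The reduction} \label{sec:red}

Given a Boolean circuit of size $s$ and its input, we first build the nonexpanding circuit of Lemma~\ref{lem:sim}, and then the network of Lemma~\ref{lem:flow}. The second step takes space logarithmic in $s^{O(\log s)}$. We compose the two steps in the usual way, by recomputing each symbol of the intermediate circuit when it is needed.

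\begin{theorem} \label{thm:main}
The planar feasibility problem, with vertex capacities, any number of terminals and numbers in binary, is hard for $\Pclass$ under many-one reductions that use $O(\log^2 n)$ space and have output length $n^{O(\log n)}$.
\end{theorem}

A comparator circuit becomes a nonexpanding circuit when we discard its unused outputs. For such circuits Section~\ref{sec:fan} is not needed, and Lemma~\ref{lem:flow} gives the following.

\begin{theorem} \label{thm:cc}
The same problem is hard for $\mathrm{CC}$ under logspace many-one reductions.
\end{theorem}

Both theorems hold for networks of bounded degree in which every vertex of finite capacity has degree four. By Section~\ref{sec:pre}, they also hold for deciding whether the maximum flow in a planar graph with vertex capacities and many sources and sinks reaches a given value.

A polylogarithmic function of $n^{O(\log n)}$ is polylogarithmic in $n$. So if the planar feasibility problem is in $\polyL$, then by Theorem~\ref{thm:main} all of P is. The class $\polyL$ is closed under reductions in polylogarithmic space, and by \cite{MN95} it contains the planar feasibility problem without vertex capacities. We conclude as follows.

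\begin{corollary}
Unless $\Pclass\subseteq\polyL$, the planar feasibility problem with vertex capacities is not in $\mathrm{NC}$, and no reduction in polylogarithmic space, in particular no $\mathrm{NC}$ reduction, maps it to the planar feasibility problem with arc capacities only.
\end{corollary}

We do not know whether the problem is P-complete under logspace reductions. By Lemma~\ref{lem:flow}, it would suffice to make the construction of Lemma~\ref{lem:sim} run in logarithmic space.

\end{document}
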